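# Spectral Positional Encodings Do Not Take MILP Graph Transformers Beyond the LP Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Global-attention encoders for mixed-integer linear programs (MILPs) are bounded by the one-dimensional Weisfeiler–Leman (1-WL) test, and the usual remedy is a random-walk or spectral positional encoding. We ask whether this remedy helps to predict the optimum. For MILPs built from pairwise constraints, we prove that in the worst case it does not.

Any two 1-WL-equivalent instances can be replaced by connected, simple, regular instances of bounded degree that have almost the same normalized optima and are spectrally indistinguishable. The encoder may receive every eigenvalue, every eigenspace projection, and the random-walk probabilities of all lengths between all pairs of nodes. Consequently, for every pairwise constraint language, the best approximation ratio of such an encoder is exactly the integrality ratio of the basic LP, which 1-WL already attains. For Max-Cut the ratio is 1/2. The proof attaches a small fraction of vertices whose walks exactly cancel all long-range differences between the two instances.

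## 1. Introduction

Learned models for MILPs usually read an instance as a bipartite graph of rows and columns (Gasse et al., 2019). Message passing on this graph is bounded by 1-WL, and so can confuse feasible and infeasible programs (Chen et al., 2023b). Jahin, Knoblock and Pujara (2026) extend the bound to hierarchical encoders with global attention, and conclude that additional power has to come from the input encoding. They show that random-walk positional encodings (RWPE) separate their test pairs, and report further pairs on which short walks fail.

These results leave open how much the remedy is worth. An encoder can confuse many instances and still be useful, provided that the confused instances have similar optima. There is reason to hope for this. The spectrum decides whether a graph is bipartite, and both eigenvectors and random walks yield Max-Cut algorithms that beat the LP relaxation (Trevisan, 2012; Kale and Seshadhri, 2011).

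We therefore ask: *Do random-walk and spectral encodings let a graph transformer approximate the optimum better than 1-WL does?* We answer in the negative for every pairwise constraint language, with no restriction on walk length, width, numerical precision, or the number of attention layers.

Our contributions are as follows. **(1)** We turn any 1-WL-equivalent pair into a spectrally equivalent pair while changing each normalized optimum by at most $\varepsilon$ (Theorem 1). The new pair also defeats higher-order networks of any fixed order and depth that receive all spectral features. **(2)** We deduce the exact approximation threshold of spectral encoders (Theorem 2). **(3)** We obtain indistinguishable pairs with maximum cuts near $1$ and $1/2$, and with independence ratios near $1/2$ and $0$. We also obtain a feasible system that is indistinguishable from one in which every binary point violates almost a quarter of the rows (Corollary 3).

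## 2. Related Work

**Weisfeiler–Leman and convex relaxations.** The value of an LP is a 1-WL invariant of its graph (Chen et al., 2023a). Butti and Dalmau (2021) and Barto and Butti (2022) show that the 1-WL-invariant constraint problems are those solved by a basic LP. The version of Theorem 2 without positional encodings is essentially theirs. Yoshida (2011) proves an LP threshold for constant-time algorithms, which see only bounded neighborhoods. Spectral features depend on the whole graph, so neither result applies to them.

Refinement of node pairs (2-FWL), run until it stabilizes, can represent semidefinite relaxations (Qian and Morris, 2026; Chen et al., 2026). Lower bounds against every level of the WL hierarchy, in the style of Atserias and Dawar (2019), therefore cannot go below the Goemans–Williamson (1995) ratio $0.878$ for Max-Cut.

**Positional and structural encodings.** Spectral invariants were placed below 2-FWL by Fürer (2010) and Rattan and Seppelt (2023). Zhang, Zhao and Maron (2024) define eigenspace-projection refinement and show that it bounds the standard distance-based and basis-invariant architectures. Gai et al. (2025) characterize it by homomorphism counts. It lies strictly between 1-WL and 2-FWL. We show that, for approximating pairwise problems, it is no stronger than 1-WL.

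**Cospectral graphs and caging.** Cospectral graphs can differ in connectivity (Haemers, 2019) and in Lovász number (Sason, 2026). We need a much finer equivalence and the largest possible gap. Our mechanism is the confinement of a signed walk by interference, known as Aharonov–Bohm caging (Vidal, Mosseri and Douçot, 1998). Osborne, Salcedo and Houck (2025) obtain caging over general graphs by replacing every edge with a gadget. Here it must be achieved by adding only an $\varepsilon$ fraction of vertices and edges. Our gradual deformation is in the spirit of Berg's (1975) technique, and of Kahan's (1975) examples in which a small perturbation moves a spectrum far.

## 3. Background and Setup

This section defines the instances, their MILP graphs, and the encoders.

**From pairwise constraints to a MILP.** Fix a domain $[r]$ and a finite set $\Gamma$ of rational payoffs $f:[r]^2\to[0,1]$. An *instance* $I$ is a finite directed multigraph without loops or isolated vertices, whose arcs are labeled by members of $\Gamma$. Its optimum $\mathrm{opt}(I)$ is the largest average payoff of the arcs under an assignment $V(I)\to[r]$. Homomorphisms preserve labels and directions. Degrees, walks, simplicity and connectivity ignore directions. We write $I_1\equiv_{\rm 1WL}I_2$ if color refinement, reading labels and directions, gives equal histograms in every round.

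**Definition 1 (Uniform formulation).** A *uniform formulation* builds a MILP $\mathcal M(I)$ from one copy of a fixed set of rows and columns for each vertex (the vertex gadget) and one copy of another such set for each arc (the arc gadget), subject to three conditions.

- Nonzero coefficients occur only inside a gadget, or between an arc gadget and the gadgets of its endpoints.
- The pattern of nonzeros does not depend on the label. It is preserved by exchanging the two endpoints together with some permutation of the arc gadget.
- Features and coefficients depend only on the label and on positions within gadgets, which we call *roles*.

Examples are the Max-Cut rows $y_{uv}\le x_u+x_v$ and $y_{uv}\le2-x_u-x_v$, the packing rows $x_u+x_v\le1$, and the clause rows of 2-SAT. Every $\Gamma$ also has the *local formulation*
$$\max\sum_{e,b,b'}f_e(b,b')\,y_{e,b,b'}\quad\text{s.t.}\quad\sum_bx_{v,b}=1,\quad\sum_{b'}y_{e,b,b'}=x_{u,b},\quad\sum_by_{e,b,b'}=x_{v,b'},$$
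where $e=(u,v)$ and all columns are binary. Its relaxation is the basic LP. Let $\mathrm{lp}(I)$ be the value of this LP divided by the number of arcs.

**Spectral refinement.** For nodes $u,v$ of a MILP graph, the label $\sigma(u,v)$ records their features, the coefficient joining them, and the entries $(N^t)_{uv}$ and $(N^t)_{vu}$ for every $t\ge0$. Here $N$ ranges over the adjacency, Laplacian, normalized Laplacian and random-walk matrices of the unweighted bipartite graph. Starting from the features, refine by
$$\chi^{(t+1)}(u)=\Big(\chi^{(t)}(u),\ \{\!\!\{(\chi^{(t)}(v),\sigma(u,v)):v\text{ any node}\}\!\!\}\Big).\tag{1}$$
We also consider $m$-FWL. It first colors each $m$-tuple $\bar u$ by the labels $\sigma(u_i,u_j)$. Each round appends the multiset, over all nodes $v$, of the list of colors of the $m$ tuples obtained by replacing one entry of $\bar u$ with $v$.

**Definition 2 (Spectral encoder).** Two MILPs are *$m$-spectrally equivalent* if their histograms agree in every round of (1), and also after $m$ rounds of $m$-FWL. A *spectral encoder* is any function on MILPs that, for some fixed $m$, takes equal values on $m$-spectrally equivalent inputs.

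Equivalent MILPs have equal traces $\operatorname{tr}N^t$, and hence equal spectra. Their eigenspace projections are therefore the same polynomials in $N$, and $\sigma$ determines their entries. So (1) subsumes the refinement of Zhang, Zhao and Maron (2024).

The class contains the encoder of Jahin et al. with RWPE of any length. It also contains transformers of any depth whose attention uses shortest-path distances, resistance distances, heat kernels or relative walk probabilities.

## 4. Spectral Encoders Are LP Bounded

The main result says that every failure of 1-WL persists, up to $\varepsilon$, under all spectral encodings at once.

**Theorem 1 (1-WL equivalence can be made spectral).** *Let $I_1\equiv_{\rm 1WL}I_2$, $f_0\in\Gamma$ and $\varepsilon>0$. There is a degree $D$ such that, for every $m\ge1$, there are arbitrarily large connected, simple, $D$-regular instances $G_1,G_2$ of equal order with the following properties.*

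*(a) For every uniform formulation, $\mathcal M(G_1)$ and $\mathcal M(G_2)$ are $m$-spectrally equivalent. So are the underlying graphs of $G_1$ and $G_2$.*

*(b) $|\mathrm{opt}(G_k)-\mathrm{opt}(I_k)|\le\varepsilon$ for $k=1,2$.*

*(c) After deleting at most an $\varepsilon$ fraction of its vertices, $G_k$ maps homomorphically to $I_k$. Every arc meeting a deleted vertex has label $f_0$ and starts at a deleted vertex.*

Say that $\Phi$ *has ratio* $\alpha$ if $\alpha\,\mathrm{OPT}\le\Phi(\mathcal M(I))\le\mathrm{OPT}$ for all $I$, where $\mathrm{OPT}$ is the largest total payoff. Let $\alpha_\Gamma=\inf\mathrm{opt}(I)/\mathrm{lp}(I)$, taken over instances with $\mathrm{lp}(I)>0$.

**Theorem 2 (Exact approximation threshold).** *In no uniform formulation does a spectral encoder have ratio greater than $\alpha_\Gamma$, even on connected simple regular instances. In the local formulation, a 1-WL invariant has ratio $\alpha_\Gamma$.*

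**Proof strategy.** It is easy to make two instances agree locally. The difficulty is that long walks see their global difference. We arrange that, for walks of every length, the contribution that could differ is confined to one fixed radius. Appendix A proves one lemma for each step.

- **(L1)** The two instances can be replaced by lifts of one sparse graph that agree on all small balls.
- **(L2)** The walk operator, together with many slowed copies of itself, is close to an operator with a fixed finite spectrum.
- **(L3)** That operator can be chosen so that all its powers have bounded range.
- **(L4)** Its negative entries can be compensated, and the extra copies can be given small total size.
- **(L5)** In the resulting simple graphs, all walk counts are determined by data common to both graphs and one local relation.
- **(L6)** This gives part (a) of Theorem 1.
- **(L7)** The optima are nearly preserved, which gives parts (b) and (c).

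Theorem 2 is deduced in Section 6.

## 5. Construction of Spectrally Equivalent Pairs

Fix $I_1\equiv_{\rm 1WL}I_2$ and $\varepsilon>0$. We construct pairs with error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

**A common sparse base.** A *$q$-lift* of a labeled multigraph $Z$ assigns a permutation $\pi_e$ of $[q]$ to each arc $e=(z,z')$. It has vertex set $V(Z)\times[q]$ and arcs $(z,a)\to(z',\pi_e(a))$ carrying the label of $e$. Each walk in $Z$ *transports* the fiber over its start bijectively to the fiber over its end.

Lemma 1 supplies integers $q$ and $d\ge r/\varepsilon$ and, for every $\ell\ge2$, arbitrarily large $Z$ with $q$-lifts $Y_1,Y_2$ such that:

- **(B1)** $Z$ is connected and $2d$-regular, with loops allowed. In both lifts, transport along every closed walk of length at most $\ell$ is the identity.
- **(B2)** Deleting $o(|Z|)$ *bad* vertices makes $Z$ simple. The part $Y_k^\circ$ of $Y_k$ over the remaining vertices maps homomorphically to $I_k$, and $|\mathrm{opt}(Y_k^\circ)-\mathrm{opt}(I_k)|\le\varepsilon+o(1)$.

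By Petersen's theorem, $Z$ splits into $d$ two-factors. Orienting their cycles gives a right action of the free group $F=\langle g_1,\dots,g_d\rangle$ on $V(Z)$. Following lifted edges gives an action on $V(Y_k)$. Let $\rho_k(g)$ be the permutation matrix with ones in the positions $(y,yg)$. Extend $\rho_k$ linearly to the group algebra $\mathbb Q[F]$, and entrywise to matrices over it. The element
$$x=\frac1{2d}\sum_{j=1}^d(g_j+g_j^{-1})\tag{2}$$
is mapped to the random-walk matrix of $Y_k$.

Let $\Pi$ be the projection that averages over each fiber. It commutes with every $\rho_k(g)$, and $\rho_k(g)\Pi$ does not depend on $k$.

**A caged operator.** The adjoint of a matrix over $\mathbb Q[F]$ is obtained by transposing it and inverting group elements. Write $\langle\cdot\rangle$ for the sum of the coefficients of an element.

Lemma 4 supplies self-adjoint matrices $S,C$ over $\mathbb Q[F]$, indexed by a finite set of *levels*, and positive rationals $w_i,\kappa$. They depend only on $q,d,\varepsilon$ and satisfy:

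- **(O1)** For some $R\ge1$, the matrix $C$ and *all powers* of $S$ involve only words of length at most $R$.
- **(O2)** $C$ and $qS+C$ have nonnegative coefficients.
- **(O3)** $S_{00}=\alpha_0x$ with $\alpha_0>0$, and $C_{00}=0$.
- **(O4)** $\sum_j\langle S_{ij}+C_{ij}\rangle w_j=\kappa w_i$ for every $i$.
- **(O5)** $\sum_{i\ne0}w_i^2\le\varepsilon w_0^2$.
- **(O6)** There is a level $*\neq0$ such that, for every $i$, $S_{i*}=0$ and $C_{i*}$ is a positive scalar.

Take $\ell=2\cdot16^mR$ in (B1), and put
$$M_k=\rho_k(S)+\rho_k(C)\,\Pi,$$
where $\Pi$ acts within each level. This matrix is indexed by triples $(i,z,a)$. It is symmetric, and it is nonnegative by (O2). Its entries lie in a finite set of rationals independent of $Z$.

**From weights to simple graphs.** Between levels $i$ and $j$, define densities $p_k=\gamma M_k/(w_iw_j)$. Choose the rational $\gamma>0$ so that all densities are at most $1/2$. Choose an even $Q$ so that every nonzero $Qp_k$ is an integer and at least $2$.

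A *cell* is a pair $(i,z)$. A *link* is an unordered pair of cells, possibly equal, whose vertices of $Z$ are at distance at most $R$. Each cell lies in a bounded number of links. We can therefore color the links with $\nu$ colors, where $\nu$ is independent of $Z$, so that distinct links sharing a cell have distinct colors.

Choose $n_1$ with all $n_1w_i^2$ integral, and put
$$T_i=[n_1w_i^2]\times\mathbb Z_Q^\nu,\qquad|T_i|=n_0w_i^2,\qquad n_0=n_1Q^\nu .$$
For $\xi\in T_i$, let $\xi_c\in\mathbb Z_Q$ be its coordinate of color $c$.

The vertices of $G_k$ are the tuples $(i,z,a,\xi)$ with $\xi\in T_i$. The *address* of such a vertex is $(i,z,\xi)$. Two vertices $(i,z,a,\xi)$ and $(j,z',a',\xi')$ are adjacent when their cells form a link, of color $c$ say, and
$$\xi_c+\xi'_c\in\{1,3,\dots,2Qp-1\}\pmod Q,\qquad p=p_k\big((i,z,a),(j,z',a')\big).\tag{3}$$
The set in (3) has $Qp$ elements. Since they are odd, adjacent vertices have different addresses.

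**Labels.** A vertex is *exceptional* if $i\ne0$ or $z$ is bad. By (O3), an edge between non-exceptional vertices lies over a unique arc of $Y_k^\circ$. It inherits the label and direction of that arc. Every other edge receives the label $f_0$ and is directed by a fixed linear order on addresses in which exceptional addresses come first.

## 6. Downstream Consequences

**Proof of Theorem 2.** In the local formulation, $\alpha_\Gamma$ times the LP value has ratio $\alpha_\Gamma$. It is a 1-WL invariant because 1-WL-equivalent LPs have equal optimal values (Chen et al., 2023a).

For the lower bound, we first convert an LP solution into a 1-WL-equivalent pair, as in Barto and Butti (2022). Take an instance $I$ and a rational optimal solution $(x,y)$ of its basic LP. Choose $n$ and maps $h_v:[n]\to[r]$ taking each value $b$ exactly $nx_{v,b}$ times. For an arc $e=(u,v)$, the matrix
$$P_e(a,a')=\frac{y_{e,h_u(a),h_v(a')}}{n\,x_{u,h_u(a)}\,x_{v,h_v(a')}}$$
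is doubly stochastic. Choose $s$ so that every $sP_e$ is integral.

On $V(I)\times[n]$, let $I_1$ have $sP_e(a,a')$ copies of $e$ from $(u,a)$ to $(v,a')$. Let $I_2$ have $s$ copies of $e$ from $(u,a)$ to $(v,a)$. In both instances, the partition into fibers is equitable with the same parameters, so $I_1\equiv_{\rm 1WL}I_2$.

The maps $h_v$ show that $\mathrm{opt}(I_1)\ge\mathrm{lp}(I)$, while $\mathrm{opt}(I_2)=\mathrm{opt}(I)$. By Theorem 1, a spectral encoder of ratio $\alpha$ must satisfy $\alpha(\mathrm{lp}(I)-\varepsilon)\le\mathrm{opt}(I)+\varepsilon$ for all $I$ and $\varepsilon$. Hence $\alpha\le\alpha_\Gamma$. ∎

**Corollary 3 (Indistinguishable instance families).** *For every $\varepsilon>0$ and $m$, each of the following occurs for a pair of connected simple regular instances whose standard MILPs are $m$-spectrally equivalent. The degree depends only on $\varepsilon$.*

1. *$G_1$ has a cut containing at least a $1-\varepsilon$ fraction of its edges. No cut of $G_2$ contains more than a $1/2+\varepsilon$ fraction.*
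2. *$G_1$ has an independent set of density at least $1/2-\varepsilon$. No independent set of $G_2$ has density above $\varepsilon$.*
3. *$G_1$ is a satisfiable 2-SAT instance. Every assignment violates at least a $1/4-\varepsilon$ fraction of the clauses of $G_2$.*

*Proof.* For 1, apply the preceding construction to a large complete graph, where $\mathrm{lp}=1$ and $\mathrm{opt}\to1/2$.

For 3, apply it to the four clauses on two variables, where $\mathrm{lp}=1$ and $\mathrm{opt}=3/4$. Take $f_0$ to be the clause $u\vee v$. The instance $I_1$ is satisfiable. By Theorem 1(c), we satisfy $G_1$ by pulling back a solution and setting the deleted vertices to true.

For 2, let $I_1$ consist of $s+1$ copies of $K_{s,s}$, and let $I_2$ consist of $2s$ copies of $K_{s+1}$. Take every edge in both directions. These instances are 1-WL equivalent, and Theorem 1(c) gives the independent set in $G_1$.

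Use the payoff $f(0,0)=1-\varepsilon$, $f(0,1)=f(1,0)=1$, $f(1,1)=0$. A subset of density $p$ in $K_{s+1}$ has value
$$1-\varepsilon+2\varepsilon p-(1+\varepsilon)p^2+O(1/s)\le1-\varepsilon+\varepsilon^2+O(1/s).$$
An independent set of density $p$ in a regular graph has value $1-\varepsilon+2\varepsilon p$. Taking $s$ large and applying Theorem 1 with error $\varepsilon^2/2$ gives $p\le\varepsilon$ in $G_2$. ∎

In particular, spectral encoders approximate independent set within no constant factor, and vertex cover within no factor below $2$.

## 7. Discussion

The results locate the advantage of spectral algorithms. Trevisan's algorithm removes part of the graph and then recomputes an eigenvector. Stable 2-FWL can likewise form new operators from the colors it has found. By Corollary 3, no ratio above $1/2$ follows from the complete spectral data of the input operator, even with unlimited node-level attention or a bounded number of higher-order layers.

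Highly symmetric test pairs cannot reveal this. Suppose all vertices of a $D$-regular graph have the same return probabilities, as in a circulant. Then the projection onto the least eigenspace has constant diagonal. After rescaling, it is a solution of the Max-Cut semidefinite program that meets the eigenvalue upper bound $(1-\lambda_{\min}/D)/2$. On such graphs the spectrum alone gives ratio $0.878$. Success on symmetric pairs therefore says little about worst-case guarantees. Appendix B states the limits of our results.

## 8. Conclusion

Spectral encodings distinguish more MILPs than 1-WL does, but for pairwise constraint languages they give the same worst-case approximation ratio. In both cases it is the integrality ratio of the basic LP.

## Appendix A. Lemmas and Detailed Proofs

### A.1 The common base

**Lemma 1 (Locally identical lifts).** *There are $q$ and $d\ge r/\varepsilon$ such that, for every $\ell\ge2$, arbitrarily large $Z,Y_1,Y_2$ satisfy (B1) and (B2).*

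*Proof.* We first find a common base and then apply a standard random-lift argument.

*Step 1: a common base.* Give each arc of $I_k$ the type $\tau=(f,c,c')$, consisting of its label and the stable colors of its ends. The two instances have the same number $e_\tau$ of arcs of each type, and the same total degree $e_c$ in each color class.

Choose $q$ and maps $\phi_{k,c}$ from $[q]$ onto class $c$ of $I_k$, each with preimages of equal size. For a type $\tau$ that occurs, consider the $q\times q$ matrix counting the arcs of type $\tau$ from $\phi_{k,c}(a)$ to $\phi_{k,c'}(a')$. It has constant row and column sums because the coloring is stable. By Birkhoff's theorem, it is proportional to an average of $s$ permutation matrices, and one $s$ serves all $\tau$ and $k$.

Let $B$ have $e_c$ vertices of color $c$. For each type $\tau=(f,c,c')$, put $2d\,e_\tau/(e_ce_{c'})$ arcs labeled $f$ from every vertex of color $c$ to every vertex of color $c'$. Choose
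$$d>\max\big(r/\varepsilon,\ 8q\varepsilon^{-2}\ln r\big)$$
so that these multiplicities are multiples of $s$. Then $B$ is $2d$-regular.

Distribute the $s$ permutations evenly over each bundle of parallel arcs. This gives a $q$-lift $X_k$ of $B$, which the maps $\phi_{k,c}$ send homomorphically to $I_k$. A uniform arc of $X_k$ is distributed as a uniform arc of $I_k$ with its ends replaced by independent uniform preimages.

*Step 2: sparsification.* Let $Z'$ be a uniformly random $n$-lift of $B$. Let $Y'_k$ be the $q$-lift of $Z'$ that inherits the permutations of $X_k$. It maps homomorphically to $I_k$, and pulling back an assignment gives $\mathrm{opt}(Y'_k)\ge\mathrm{opt}(I_k)$.

Now fix an assignment on $V(B)\times[n]\times[q]$. Give each vertex of $I_k$ the value of an independent uniform preimage. Since $I_k$ has no loops, the expected payoff of this random assignment equals the expected payoff of the fixed assignment on $Y'_k$. The latter is therefore at most $\mathrm{opt}(I_k)$.

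A transposition in one of the random permutations changes the payoff by at most $2/(d|B|n)$. Expose the $d|B|n$ permutation values one at a time. Azuma's inequality bounds the probability of exceeding the mean by $\varepsilon$ by $\exp(-\varepsilon^2d|B|n/8)$. There are $r^{q|B|n}$ assignments. So with probability $1-o(1)$ we have $\mathrm{opt}(Y'_k)\le\mathrm{opt}(I_k)+\varepsilon$ for both $k$.

*Step 3: cleaning.* The expected number of cycles of length $t$ in $Z'$, counting loops and parallel pairs, is at most $|B|(2d)^tn^t/(n-t)^t=O_t(1)$. Every component contains a cycle, so the expected number of components is $o(n)$. Fix an outcome that satisfies the bounds of Step 2 and has $o(n)$ components and $o(n)$ cycles of length at most $\ell$.

Delete one arc from each component. This does not disconnect the component, because all degrees are even. Rejoin the loose ends cyclically, with arbitrary labels, to obtain a connected $2d$-regular graph $Z$.

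Call an arc of $Z$ bad if it is new or lies on a cycle of length at most $\ell$, and call its ends bad. Since $d$ and $\ell$ are fixed, $o(n)$ arcs are bad. Define $Y_k$ by putting the identity on bad arcs and keeping the other permutations.

A closed walk of length at most $\ell$ can be reduced to a point by removing backtracks and cycles of length at most $\ell$. This gives (B1). Passing from $Y'_k$ to $Y_k^\circ$ removes an $o(1)$ fraction of the arcs, which gives (B2). ∎

### A.2 The caged operator

Let $\mathcal W$ be the commutative Banach algebra of real power series $\sum c_jx^j$ with finite norm $\sum|c_j|$. We also use $\ell^1(F)$, the real group algebra completed in the same norm.

For a matrix $X$ over either algebra, let $\|X\|$ be the spectral norm of the real matrix $(\|X_{ij}\|)$. This norm is complete and submultiplicative. It is invariant under adjoints and does not increase on passing to submatrices. On block-diagonal matrices it is the maximum over the blocks.

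A *rotation* over $\mathcal W$ is a finite product of exponentials of antisymmetric matrices. A matrix $\Delta$ is *admissible* if it is block diagonal, index $0$ forms a block by itself, and each block has the form
$$(\alpha x)\qquad\text{or}\qquad\begin{pmatrix}\alpha x&\beta\\\beta&\alpha x\end{pmatrix},\qquad\alpha,\beta\in\mathbb Q_{\ge0},\quad\alpha+\beta\le1 .$$

**Lemma 2 (Flattening the spectrum).** *For every $\delta>0$ there are a rotation $U$, a constant rational diagonal matrix $\Lambda$, and an admissible $\Delta$ such that $S=U\Lambda U^\top$ satisfies $S_{00}=\Delta_{00}=x$ and $\|S-\Delta\|\le\delta$.*

*Proof.* *Step 1: a weakly coupled dilation of $x$.* We use the standard spin matrices. For $L\ge1$, use indices $0,\dots,L$ and put $c_j=\sqrt{(j+1)(L-j)}$. Define $H_0,H_1,K$ by their nonzero entries
$$(H_0)_{jj}=1-\frac{2j}L,\qquad(H_1)_{j+1,j}=(H_1)_{j,j+1}=\frac{c_j}L,\qquad K_{j+1,j}=-K_{j,j+1}=\frac{c_j}2 .$$
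Using $c_{j-1}^2-c_j^2=2j-L$, one checks that $[K,H_0]=H_1$ and $[K,H_1]=-H_0$. Hence
$$e^{\theta K}H_0e^{-\theta K}=\cos\theta\,H_0+\sin\theta\,H_1 .$$
Taking $\theta=\pi/2$ shows that the nonnegative matrix $H_1$ has norm $1$.

The series of $\theta=\pi/2-\arcsin x$ and of $y=\sqrt{1-x^2}$ belong to $\mathcal W$, and $\|y\|=2$. The identities $\cos\theta=x$ and $\sin\theta=y$ hold in $\mathcal W$ because they hold on $[-1,1]$. So
$$J_L:=e^{\theta K}H_0e^{-\theta K}=xH_0+yH_1$$
has norm at most $3$. Its row $0$ is $(x,\ y/\sqrt L,\ 0,\dots,0)$.

*Step 2: replacing $x$ by constants in small portions.* Fix $n\ge8/\delta$. For $s=0,\dots,n$ we construct
$$S_s=(1-s/n)\,xI+U_s\Lambda_sU_s^\top,$$
where $U_s$ is a rotation and $\Lambda_s$ is rational diagonal with entries in $[-s/n,s/n]$. We also construct a diagonal matrix $\Delta_s$ with entries $\alpha x+\beta$, where $\alpha,\beta$ are rational, $\alpha\ge0$ and $\alpha+|\beta|\le1$. They will satisfy
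$$(S_s)_{00}=(\Delta_s)_{00}=x,\qquad\|S_s-\Delta_s\|<4/n .$$
Start from the $1\times1$ matrices $S_0=\Delta_0=(x)$, $U_0=(1)$ and $\Lambda_0=(0)$.

Given stage $s$, take $L+1$ copies of its index set, called layers $0,\dots,L$. The new index $0$ is the old index $0$ in layer $0$. Put
$$S'=\Big(1-\frac{s+1}n\Big)xI+\Lambda_s\otimes I+\frac1n\,I\otimes J_L .$$
Let $\hat U$ act as $U_s$ on layer $0$ and as the identity on all other layers. Set $S_{s+1}=\hat US'\hat U^\top$. Since $\mathcal W$ is commutative, this has the required form, with
$$U_{s+1}=\hat U\,(I\otimes e^{\theta K}),\qquad\Lambda_{s+1}=\Lambda_s\otimes I+\tfrac1n\,I\otimes H_0 .$$

The blocks of $S_{s+1}$ are as follows.

- On layer $0$, the block is $U_s\big((1-s/n)xI+\Lambda_s\big)U_s^\top=S_s$.
- On the union of the other layers, the block is within $3/n$ of the diagonal matrix $(1-\frac{s+1}n)xI+\Lambda_s\otimes I$.
- The part coupling layer $0$ to the other layers has norm at most $2\|U_s\|/(n\sqrt L)$.

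Let $\Delta_{s+1}$ be the direct sum of $\Delta_s$ and the diagonal matrix in the second item. Then
$$\|S_{s+1}-\Delta_{s+1}\|\le\max\Big(\|S_s-\Delta_s\|,\ \frac3n\Big)+\frac{2\|U_s\|}{n\sqrt L}.$$
This is below $4/n$ once $L$ is large. Thus the errors do not accumulate, however large $\|U_s\|$ is. At the last stage, $S_n=U_n\Lambda_nU_n^\top$.

*Step 3: removing negative constants.* The substitution $x\mapsto-x$ is an isometric automorphism of $\mathcal W$. So $S_n(x)\oplus(-S_n(-x))$ is again conjugate, by a rotation, to a rational diagonal matrix. It is within $4/n$ of a diagonal matrix whose entries come in pairs $\alpha x+\beta$ and $\alpha x-\beta$.

The pair containing index $0$ has $\beta=0$, and we leave it as two blocks. Rotating each other pair by $\pm\pi/4$ turns it into an admissible block with off-diagonal entry $|\beta|$. The combined rotation has norm at most $\sqrt2$, so the final error is at most $8/n\le\delta$. ∎

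From now on $x$ is the element (2). This substitution is a contractive homomorphism from $\mathcal W$ into $\ell^1(F)$, and its image consists of self-adjoint elements.

Call a matrix over $\mathbb Q[F]$ *caged* if all its powers involve only words from one finite set. Direct sums of caged matrices are caged. So are their conjugates by matrices $V$ over $\mathbb Q[F]$ with $V^*=V^{-1}$.

**Lemma 3 (Exact caging).** *For every $\delta>0$ there are a self-adjoint caged $S$ and an admissible $\Delta$ with $\|S-\Delta\|\le\delta$ and $S_{00}=\Delta_{00}=\alpha_0x$, where $\alpha_0\ge1-\delta$.*

*Proof.* It suffices to obtain error $O(\delta)$ for $\delta\le1/2$, with an absolute constant. Take $U,\Lambda,\Delta$ from Lemma 2.

*Step 1: finite support.* For $i\ne j$ and $g\in F$, consider $\exp\big(\varphi(g\,e_{ij}-g^{-1}e_{ji})\big)$. It differs from the identity only in the block
$$\begin{pmatrix}\cos\varphi&g\sin\varphi\\-g^{-1}\sin\varphi&\cos\varphi\end{pmatrix}.$$
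Let $\mathcal G$ be the group generated by those of these matrices that have rational $\cos\varphi$ and $\sin\varphi$. Its closure is closed under products and contains the matrices for all angles.

By the Lie product formula $e^{X+Y}=\lim_n(e^{X/n}e^{Y/n})^n$, the closure contains $e^X$ for every finitely supported skew-adjoint $X$ with zero diagonal. By continuity, finite support is not needed. Hence the closure contains $U$.

Fix $\varphi\in(0,\delta]$ with rational sine and cosine. Choose $V\in\mathcal G$ so that $S'=V\Lambda V^*$ is within $\delta\tan^2\varphi$ of $U\Lambda U^*$. The matrix $S'$ is caged, since $(S')^t=V\Lambda^tV^*$.

*Step 2: repairing the $(0,0)$ entry.* The element $h=(x-S'_{00})\cot^2\varphi$ is self-adjoint and has norm at most $\delta$. If $h=0$, we are done. Otherwise, because its coefficients are rational, we can write
$$h=\frac1n\sum_{j=1}^nb_j\,\frac{u_j+u_j^{-1}}2,\qquad u_j\in F,\quad b_j=\pm\|h\|,$$
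with $2n$ a perfect square. Put
$$W=\bigoplus_jb_j\begin{pmatrix}0&u_j\\u_j^{-1}&0\end{pmatrix},\qquad v=\frac{(1,\dots,1)^\top}{\sqrt{2n}} .$$
Then $W$ is caged, $\|W\|\le\delta$, and $v^\top Wv=h$.

Regard $v$ and the basis vector $e_0$ as vectors on the index set of $S'\oplus W$. The matrix
$$O=I+(\cos\varphi-1)(e_0e_0^\top+vv^\top)+\sin\varphi\,(e_0v^\top-ve_0^\top)$$
is rational and orthogonal, and $\|O-I\|\le2\varphi$. So $S=O(S'\oplus W)O^\top$ is caged, and
$$S_{00}=\cos^2\!\varphi\;S'_{00}+\sin^2\!\varphi\;h=\cos^2\!\varphi\;x .$$
Replace $\Delta_{00}$ by $\cos^2\!\varphi\;x$ and extend $\Delta$ by zero blocks. Since admissible matrices have norm at most $1$, we get $\|S-\Delta\|=O(\delta)$. ∎

**Lemma 4 (The extra levels are small).** *There are $S,C,w,\kappa$ satisfying (O1)–(O6).*

*Proof.* Take a rational $0<\eta\le1/(q+2)$ and apply Lemma 3 with $\delta=\eta^2/2$. Put $E=S-\Delta$, so that $E_{00}=0$. Let $|E|$ be obtained by taking absolute values of all coefficients, and let $\bar E=(\|E_{ij}\|)$.

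*The weights.* Let $\Theta$ be the matrix with ones inside the blocks of $\Delta$ and zeros elsewhere. Then $\|\eta^{-1}\Theta\bar E\|\le\eta$. If there are $n$ indices, put $b=(1,\eta/n,\dots,\eta/n)^\top$ and
$$w=(I-\eta^{-1}\Theta\bar E)^{-1}b=\sum_{t\ge0}(\eta^{-1}\Theta\bar E)^tb .$$
This vector is rational, positive and constant on blocks, and $w_0\ge1$. From $w=b+\eta^{-1}\Theta\bar Ew$ we obtain
$$\bar Ew\le\Theta\bar Ew\le\eta w,\qquad\|w\|_2\le3,\qquad\|w-e_0\|_2\le4\eta .$$

*The row sums.* Put $\kappa=1+(q+2)\eta\le2$, and define the slack $s_i$ by
$$\sum_j\langle S_{ij}+q|E|_{ij}\rangle w_j=(\kappa-s_i)w_i .$$
The left side is at least $\sum_j\langle\Delta_{ij}\rangle w_j\ge0$. Since $w$ is constant on blocks, it is at most $w_i+(q+1)\eta w_i$. Hence $\eta\le s_i\le2$ and $s_0\le\kappa-\alpha_0\le(q+3)\eta$. It follows that
$$\Sigma:=\sum_is_iw_i^2=O(q\eta)\,w_0^2 .$$

Add a level $*$ on which $S$ is zero, and choose a positive rational $w_*$ with $\Sigma<\kappa w_*^2\le2\Sigma$. Let $C=q|E|$ on the old levels, and put
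$$C_{i*}=C_{*i}=s_iw_i/w_*,\qquad C_{**}=\kappa-\Sigma/w_*^2 .$$

These choices give (O4) and (O6). On the old levels, $qS+C=q\Delta+q(E+|E|)$, which gives (O2). Properties (O1) and (O3) follow from Lemma 3 and $E_{00}=0$. Finally, $\sum_{i\ne0}w_i^2\le16\eta^2+2\Sigma$, so (O5) holds when $\eta$ is small. ∎

### A.3 Indistinguishability and optima

Two objects lying over $(z,a)$ and $(z',a')$ in $Y_k$ are *$R'$-aligned* if some walk of length at most $R'$ transports $(z,a)$ to $(z',a')$. When $2R'\le\ell$, (B1) shows that all walks from $z$ to $z'$ of length at most $R'$ give the same transport.

**Lemma 5 (Walk counts depend only on addresses and alignment).** *The graph $G_k$ is simple, connected and regular of degree $D=\gamma n_0\kappa$. Let $A_k$ be its adjacency matrix. For every $t\ge0$, the entry $A_k^t(u,v)$ is a function of the addresses of $u,v$ and of whether they are $R$-aligned. This function does not depend on $k$.*

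*Proof.* *Degree and connectivity.* Rule (3) is symmetric and creates no loops. A vertex over $(i,z,a)$ has $p_k|T_j|=\gamma n_0M_kw_j/w_i$ neighbors over $(j,z',a')$. Summing and using (O4) gives the degree, which is independent of $Z$ and $m$.

By (O6), the sums $1$ and $3$ are allowed in (3) throughout the cell $(*,z)$. The maps $\xi\mapsto1-\xi$ and $\xi\mapsto3-\xi$ generate a transitive group on $\mathbb Z_Q$, so this cell is connected. Every vertex over $z$ has a neighbor in it. By (O3), every arc of $Z$ carries an edge of $G_k$. Hence $G_k$ is connected.

*Powers of $M_k$.* Since $\Pi$ is a projection commuting with the image of $\rho_k$,
$$M_k^t=\rho_k(S^t)+\rho_k\big((S+C)^t-S^t\big)\,\Pi .$$
The entries of the second term do not depend on $k$, $a$ or $a'$.

By (O1), the first term vanishes on pairs that are not $R$-aligned. On an aligned pair $(i,z,a),(j,z',a')$, it is the sum of the coefficients in $(S^t)_{ij}$ of those words $g$ with $zg=z'$. This sum does not depend on $k$ either. So the entries of $M_k^t$ depend only on the two cells and on alignment.

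*Powers of $A_k$.* Write $A_k=P+\sum_eA_e$. Here $P(u,v)$ is the density $p_k$ for $u,v$, and $A_e$ is the restriction of $A_k-P$ to the pairs whose cells form the link $e$.

As a function of either argument's component $\xi$, the matrix $P$ is constant. The matrix $A_e$ has mean zero and depends only on the coordinate given by the color of $e$. Distinct links sharing a cell use distinct coordinates. Therefore $PA_e=A_eP=0$, and $A_eA_{e'}=0$ for $e\ne e'$. For $t\ge1$ we get
$$A_k^t=P^t+\sum_eA_e^t .$$

Between levels $i$ and $j$, the entries of $P^t$ are $\gamma^tn_0^{t-1}M_k^t/(w_iw_j)$. They have the required form.

For a link $e$ over $z,z'$, identify the two fibers by transport along a shortest walk, so that alignment becomes the relation $a=a'$. Then $A_e$ is the same matrix for both $k$, and it is invariant under simultaneous permutations of $[q]$. Its powers share both properties, so they also have the required form.

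For $t=0$, two vertices are equal exactly when they have the same address and are aligned. ∎

**Lemma 6 (The MILPs are spectrally equivalent).** *Part (a) of Theorem 1 holds.*

*Proof.* The *anchors* of a MILP node are the vertex, or the ordered pair of endpoints, to which its gadget belongs. A tuple of vertices of $G_1$ and a tuple of vertices of $G_2$ are *$R'$-matched* if corresponding entries have equal addresses and the same pairs of entries are $R'$-aligned. Tuples of MILP nodes are $R'$-matched if their roles agree and their lists of anchors are $R'$-matched. For radii at most $\ell/2$, being matched implies being matched at every smaller radius.

*Step 1: $R$-matched pairs of nodes have equal labels $\sigma$.* Features and coefficients agree by Lemma 5 and the labeling rule.

Let $N$ be one of the four matrices. Since $G_k$ is $D$-regular, the entries of $N$ within and between incident gadgets depend only on roles, and they respect the exchange of endpoints. In $\zeta I-N$, with $|\zeta|$ large, eliminate the nodes of the arc gadgets. Every arc contributes the same blocks, whatever its label and direction. The Schur complement on the vertex gadgets is therefore
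$$I\otimes X(\zeta)-A_k\otimes Y(\zeta),$$
where $X=\zeta I+O(1)$ and $Y=O(1/\zeta)$ do not depend on $k$. Its inverse is
$$\sum_{t\ge0}A_k^t\otimes(X^{-1}Y)^tX^{-1}.$$

The other blocks of $(\zeta I-N)^{-1}$ arise by multiplying this inverse by fixed matrices that join an arc gadget to the gadgets of its anchors. A fixed term is added for two nodes of the same arc gadget.

So every resolvent entry is determined by the two roles and the entries of the matrices $A_k^t$, $t\ge0$, between anchors. Expanding in $1/\zeta$ gives the same conclusion for all powers of $N$. Lemma 5 completes the step.

*Step 2: extending matched tuples.* This is the usual radius-halving strategy in the bijective game of Hella (1996). Let $4R'\le\ell$, and let the vertex tuples $\bar u,\bar u'$ be $2R'$-matched.

For each $z$, transport to the fiber over $z$ all entries that lie within distance $R'$ of $z$. Two of them arrive at the same point exactly when they are $2R'$-aligned. So some permutation of $[q]$ sends the arrival points of $\bar u$ to the corresponding points of $\bar u'$. These permutations define an address-preserving bijection $v\mapsto v'$ such that $\bar uv$ and $\bar u'v'$ are $R'$-matched.

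Applying this twice gives a bijection between ordered pairs of vertices. If the final radius is at least $R$, it maps arcs onto arcs, by Lemma 5 and the labeling rule. We obtain:

(†) *Suppose $R\le R'\le\ell/8$ and the node tuples $\bar u,\bar u'$ are $4R'$-matched. Then there is a bijection $v\mapsto v'$ between the nodes of the two MILPs such that $\bar uv$ and $\bar u'v'$ are $R'$-matched.*

*Step 3: refinement.* The anchors of a single node lie within distance $R$ of each other in $Z$. So two $R$-matched nodes $u,u'$ are also $4R$-matched. By (†) and Step 1, there is a bijection $v\mapsto v'$ such that $\sigma(u,v)=\sigma(u',v')$ and $v,v'$ are $R$-matched.

By induction, $R$-matched nodes have equal colors in every round of (1). Applying (†) to the empty tuple shows that the histograms agree.

Similarly, induction on $t\le m$ shows that $4^tR$-matched $m$-tuples have equal colors after $t$ rounds of $m$-FWL. Start from the empty tuple at radius $16^mR=\ell/2$ and apply (†) $m$ times. This gives a bijection between $m$-tuples under which corresponding tuples are $4^mR$-matched. So these histograms agree too.

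For the underlying graphs, the four matrices are fixed polynomials in $A_k$. Step 1 is then immediate from Lemma 5, and the remaining steps are unchanged. ∎

**Lemma 7 (The optima are preserved).** *Parts (b) and (c) of Theorem 1 hold with error $O(\varepsilon)$ when $Z$ is large.*

*Proof.* By (O5) and (B2), at most an $\varepsilon+o(1)$ fraction of the vertices are exceptional. Deleting them leaves an instance $G_k^\circ$ that maps homomorphically to $Y_k^\circ$, and hence to $I_k$. With the labeling rule, this gives (c).

Since $G_k$ is regular, the deletion removes at most a $2\varepsilon+o(1)$ fraction of the arcs. It remains to compare $G_k^\circ$ with $Y_k^\circ$. On every arc of $Y_k^\circ$, the entry of $M_k$ is $\alpha_0/(2d)$. So all these arcs have equally many preimages, and $\mathrm{opt}(G_k^\circ)\ge\mathrm{opt}(Y_k^\circ)$.

Conversely, fix an assignment of $G_k^\circ$. For a vertex $y$ of $Y_k^\circ$ and uniform $\xi\in T_0$, let $\mu_y(b)$ be the probability that $(0,y,\xi)$ has value $b$. Let $\mu_y(b\mid\xi_c)$ be this probability conditioned on $\xi_c$, and put
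$$V(y,c)=\sum_b\operatorname{Var}\mu_y(b\mid\xi_c).$$
The coordinates of $\xi$ are independent, so Bessel's inequality gives $\sum_cV(y,c)\le\sum_b\mu_y(b)=1$.

Take an arc $yy'$ whose link has color $c$, and a uniform arc of $G_k^\circ$ over it. Each of $\xi_c,\xi'_c$ is uniform, and all other components are independent of these and of each other. So the probability of seeing the values $(b,b')$ is
$$\mu_y(b)\mu_{y'}(b')+\operatorname{Cov}\big(\mu_y(b\mid\xi_c),\ \mu_{y'}(b'\mid\xi'_c)\big).$$
The absolute value of a covariance is at most the mean of the two variances. Hence the average payoff over $yy'$ exceeds the expected payoff under $\mu_y\otimes\mu_{y'}$ by at most $\frac r2\big(V(y,c)+V(y',c)\big)$.

The arcs at $y$ lie over distinct links sharing a cell, so they have distinct colors. The errors therefore sum to at most $\frac r2|V(Y_k^\circ)|$. There are $(d-o(1))|V(Y_k^\circ)|$ arcs, so the average error is at most $\varepsilon$.

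Choosing values independently from the distributions $\mu_y$ has expected payoff at most $\mathrm{opt}(Y_k^\circ)$. Thus $\mathrm{opt}(G_k^\circ)\le\mathrm{opt}(Y_k^\circ)+\varepsilon$, and (B2) gives (b). ∎

Lemmas 5–7, with $\varepsilon$ rescaled, prove Theorem 1. ∎

## Appendix B. Extended Discussion of Scope

**Worst-case instances.** The degree $D$ is a constant, but the construction makes it very large. The results rule out guarantees and make no claim about accuracy on benchmark distributions. Some error in Theorem 1(b) is unavoidable, because the spectrum decides whether a graph is exactly bipartite.

**Arity.** The lower bounds apply to any class of MILPs that contains one of these families. The exact threshold is proved only for pairwise languages. Whether it holds for constraints of arity three or more remains open.

**Weighted walks.** The encoder reads all coefficients, but the positional encodings are computed on the unweighted graph. Lemma 6 applies unchanged to weighted matrices whose entries are determined by roles and respect the exchange of endpoints. This includes the coefficient-weighted adjacency matrices of the Max-Cut and packing formulations. Walks whose weights depend on labels or on learned features are not covered in general.

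**Symmetry breaking.** Random node identifiers and arbitrarily chosen eigenvector bases are not invariants of the instance, and they fall outside Definition 2. Laplacian encodings are covered through their eigenspace projections.
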